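\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\be}{\mathbf e}
\newcommand{\bz}{\mathbf z}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\proofstart}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill$\square$\medskip}

\title{\bf Optimally Controlled Moving Sets\\ Need Not Satisfy an Interior Ball Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contaminated planar set expands with unit speed, while a controller removes at most $M$ units of area per unit time. The cost is a combination, with positive weights, of the time integral of the area and of the area at a terminal time $T$. Bressan, Marchini and Staicu conjectured that at almost every time an optimally controlled set is a union of discs with a common positive radius. We disprove the conjecture for this problem by two explicit examples, which are optimal among all motions with finite perimeter.

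In the first example there is no geographical constraint. Given $0<t_0<T$, we construct an initial set with $C^{1,1}$ boundary whose unique optimal motion violates the interior ball condition at every time $t_0<t<T$. In the second, the motion is confined to a nonconvex, simply connected island with $C^\infty$ boundary, and the initial fronts are straight. Here the condition fails outside a set of times of arbitrarily small measure, even if discs are replaced by geodesic balls.
\end{abstract}

\section{Introduction}

We study a model for the spatial control of an invasive population, developed in \cite{BCS1,BCS2,BMS}. At time $t$ the population occupies a set $\Omega(t)\subseteq V$, where $V$ is the whole plane or an island. Left alone, the front $\partial\Omega(t)\cap V$ advances with unit speed. Reducing its outward normal speed to a value $v<1$ takes an effort $1-v$ per unit length, and the total effort is limited:
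\begin{equation}\label{effort}
\int_{\partial\Omega(t)\cap V}(1-v)^+\,d\cH^1~\le~M .
\end{equation}
Writing $|E|$ for the Lebesgue measure of a set $E$, we consider the following problem.
\begin{itemize}
\item[{\bf (OP)}] {\it Given $M,T,\kappa_1,\kappa_2>0$ and $\Omega_0\subseteq V$, minimize
\[
J(\Omega)~=~\kappa_1\int_0^T|\Omega(t)|\,dt+\kappa_2\,|\Omega(T)|
\]
among all motions that satisfy \eqref{effort} and $\Omega(0)=\Omega_0$.}
\end{itemize}

Optimal motions exist in the class of sets with finite perimeter in space-time, but the necessary conditions in \cite{BCS2,BMS} assume far more regularity. Closing this gap is Problem~2 in the survey \cite{B}. Two fronts can collide and form an inward corner, so only a one-sided bound on the curvature can be expected. In \cite[Section 17]{BMS}, Bressan, Marchini and Staicu single out regularity as a key open issue, and propose the following statement.
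\begin{itemize}
\item[] {\bf Interior ball conjecture.} {\it If $\Omega$ is optimal, then for a.e.~$t$ there is $r(t)>0$ such that $\Omega(t)$ is a union of discs of radius $r(t)$.}
\end{itemize}
There are good reasons to believe it. Without control, any subset of the plane grows into a union of discs of radius $t$. When the control is present, the necessary conditions place it on circular arcs which all have the same radius. For a convex initial set in the plane, the optimal solution found in \cite{BBC} does precisely this: it rounds off the most curved parts of the boundary.

In this paper we show that the conjecture is false for {\bf (OP)}, whatever the values of $M,T,\kappa_1,\kappa_2$. In fact, the optimal control can destroy an interior ball condition which holds initially and which free growth would preserve.

Theorem~\ref{t:1} concerns the whole plane, or any sufficiently large island. The initial set is a rounded square with a sequence of small bumps, and its boundary is $C^{1,1}$. The optimal motion is unique. At \emph{every} time in $]t_0,T[$, where $t_0>0$ can be prescribed, the positive part of the curvature of the front is not even square integrable. One can take $t_0=0$ if the initial set is only required to be a $C^1$ union of unit discs.

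Theorem~\ref{t:2} shows that, with geographical constraints, smoothness of the data does not help. The island is nonconvex with $C^\infty$ boundary, and the initial fronts are two segments. The conjecture fails on a Cantor set of times whose measure is arbitrarily close to $T$. It also fails for geodesic balls, although the uncontrolled set is always a union of geodesic balls of radius $t$.

Both examples rest on one observation. Where the control is off, points of the front travel along straight rays. Along a ray the adjoint variable of \cite{BCS2,BMS} satisfies
\begin{equation}\label{adj}
\dot y~=~-\omega\,y-\kappa_1,
\end{equation}
where $\omega$ is the curvature. The control acts only where $y$ attains its maximum $\lambda(t)$. Suppose that a ray leaves a controlled arc at time $s$, with radius of curvature $\rho$. Suppose also that after a time $\ell$ it runs into a corner of the front, or into the coast. Then $y$ must decrease from $\lambda(s)$ to zero along this ray, and \eqref{adj} yields
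\begin{equation}\label{law}
\lambda(s)\,\rho~=~\kappa_1\Big(\rho\,\ell+\frac{\ell^2}{2}\Big).
\end{equation}
Thus $\rho$ is of order $\ell^2$. An optimal control leaves a very sharp bend behind, provided that the rays in this bend are about to disappear. We arrange for such bends to be present at infinitely many scales simultaneously. To do so, we first prescribe the rays that leave the controlled arcs. Afterwards we design the initial set, or the coast, so that each of them ends at the time required by \eqref{law}.

Section~\ref{s:2} contains the definitions and the two main theorems. In Section~\ref{s:3} we prove a sufficient condition for optimality which allows free arcs and corners, and applies against all competitors with finite perimeter. The first example is constructed in Section~\ref{s:4}, and shown to be optimal in Section~\ref{s:5}. Sections~\ref{s:6} and~\ref{s:7} do the same for the second example. Section~\ref{s:8} lists what remains open. In particular, we make no claim about the minimum time problem.

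The sufficient condition is an instance of the calibration method \cite{ABD}, or equivalently of the duality between flows and cuts \cite{S}. The device of shortening a calibrating field quadratically away from the interface, used in Section~\ref{s:7}, is familiar from stability theory for curvature flows \cite{FHLS}. The recent counterexamples in \cite{BT} concern a different aspect of the model, namely the effort function derived from a reaction-diffusion equation.

\section{Admissible motions and the interior ball condition}\label{s:2}

We use the weak formulation in \cite[Section 2]{BMS}. Let $V\subseteq\R^2$ be open and set $Q=\,]0,T[\,\times V$. A \emph{motion} is a set $\Omega\subseteq Q$ with locally finite perimeter in $\R^3$. Its slice $\Omega(t)$ is defined as the trace from the right, or from the left if $t=T$. Sets which differ by a null set are identified. Let $\nu=(\nu_0,\nu_x)\in\R\times\R^2$ be the inner unit normal on the reduced boundary $\partial^*\Omega$. The effort is the measure
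\[
\mu_\Omega(A)~=~\int_{A\cap\partial^*\Omega}L(\nu)\,d\cH^2\quad(A\subseteq Q),
\qquad\qquad L(\nu)~=~\big(|\nu_x|-\nu_0\big)^+ .
\]
The motion is \emph{admissible} if $\mu_\Omega(]t_1,t_2[\,\times V)\le M(t_2-t_1)$ whenever $0\le t_1<t_2\le T$. For Lipschitz fronts this is \eqref{effort}. Since $L(\nu)\ge(-\nu_0)^+$, every admissible motion satisfies
\begin{equation}\label{lost}
|\Omega(0)\setminus\Omega(t)|~\le~Mt .
\end{equation}
From now on, {\bf (OP)} is understood in this class. Curvature is counted as positive where $\Omega(t)$ is convex.

\begin{definition}
A set $E\subseteq V$ satisfies the {\bf interior ball condition} if, for some $r>0$, it is a union of sets of the form $\{x\in V;\ |x-p|<r\}$.

If $V$ is a bounded smooth domain, let $d_V(p,x)$ be the length of a shortest path from $p$ to $x$ within $\overline V$. We say that $E$ satisfies the {\bf geodesic ball condition} if, for some $r>0$, it is a union of sets of the form $\{x\in V;\ d_V(p,x)<r\}$, with $p\in\overline V$.
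\end{definition}

\begin{theorem}\label{t:1}
Let $M,T,\kappa_1,\kappa_2>0$ and $0\le t_0<T$. There exist an open square $V_0$, depending only on $M,T$, and a Jordan domain $\Omega_0\subset V_0$ with the following properties.
\begin{itemize}
\item[(i)] $\Omega_0$ has $C^1$ boundary and is a union of unit discs. If $t_0>0$, its boundary is $C^{1,1}$.
\item[(ii)] For every open set $V\supseteq V_0$, including $V=\R^2$, the problem {\bf (OP)} has a unique optimal solution $\Omega^*$. Its slices are Lipschitz domains, compactly contained in $V_0$.
\item[(iii)] For every $t\in\,]t_0,T[$, the set $\Omega^*(t)$ does not satisfy the interior ball condition. Indeed, its boundary contains disjoint smooth convex arcs $\Gamma_j$, $j\ge1$, with
\begin{equation}\label{L2}
\sum_j\int_{\Gamma_j}\omega^2\,d\cH^1~=~+\infty .
\end{equation}
\end{itemize}
\end{theorem}

\begin{theorem}\label{t:2}
Let $M,T,\kappa_1,\kappa_2,\ve>0$. There exist a bounded, simply connected domain $V$ with $C^\infty$ boundary, a set $\Omega_0\subset V$ whose relative boundary consists of two segments, and a compact set $\cK\subset\,]0,T[$ with $|\cK|>T-\ve$, such that the following holds. The problem {\bf (OP)} has an optimal solution. For every optimal solution $\Omega$ and every $t\in\cK$, the set $\Omega(t)$ satisfies neither the interior ball condition nor the geodesic ball condition.
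\end{theorem}

\begin{remark}{\rm
Optimality is preserved if $t,x,M$ are multiplied by a constant and $\kappa_1$ is divided by the same constant. Hence Theorem~\ref{t:1} provides a counterexample inside \emph{every} island, for suitable small $M,T$ and arbitrary $\kappa_1,\kappa_2>0$.}
\end{remark}

The two conditions will be ruled out by the next lemma.

\begin{lemma}\label{l:ball}
Assume that, near each of the points $x_n\in V$, the set $E$ lies on one side of a $C^2$ arc through $x_n$, with curvature $\omega_n\to+\infty$ at $x_n$. Then $E$ does not satisfy the interior ball condition.

Assume in addition that $V$ is bounded and smooth, and that the closed segment of length $1/2$ issuing from each $x_n$ along the inner normal to $E$ lies in $V$. Then $E$ does not satisfy the geodesic ball condition.
\end{lemma}

\proofstart
Suppose that one of the conditions holds with radius $r$. Choose balls of the union that come arbitrarily close to $x_n$, and pass to a limit of their centers. This gives a ball of radius $r$, with some center $p$, which has $x_n$ on its boundary and does not meet the outer side of the arc near $x_n$. In the Euclidean case it follows that $\omega_n\le1/r$.

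In the geodesic case, a shortest path from $p$ to $x_n$ arrives along the normal, and it is straight as long as it stays in $V$. It therefore contains the point $p'$ of the inner normal at distance $r'=\min\{r,1/2\}$ from $x_n$. For $x$ near $x_n$ the segment $[p',x]$ lies in $V$, so $d_V(p,x)\le r-r'+|x-p'|$. Hence $|x-p'|\ge r'$ on the outer side of the arc, and $\omega_n\le1/r'$. In both cases we reach a contradiction for large $n$.
\proofend

\section{A sufficient condition for optimality}\label{s:3}

In this section $V$ is a bounded Lipschitz domain. Let $\Omega^*=\{\sigma>0\}$ be a motion, where $\sigma$ is Lipschitz continuous on $\overline Q$. We assume that the sets $\{\sigma(t,\cdot)>0\}$ depend continuously on $t\in[0,T]$ in $L^1$, and that the total effort equals $M$ at a.e.~time.

Let $\lambda:[0,T]\to\,]0,+\infty[$ be continuous. We call a bounded measurable field $(Y,q):Q\to\R\times\R^2$ an \emph{adjoint field} for $\Omega^*$ if the following conditions hold.
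\begin{itemize}
\item[{\bf (C1)}] $|q|\le Y\le\lambda(t)$.
\item[{\bf (C2)}] There are bounded functions $R,Y_0,Y_T,G$ such that every $\vp\in C^1(\overline Q)$ satisfies
\[
-\int_Q(Y\vp_t+q\cdot\nabla\vp)~=~\Lambda(\vp)~\doteq~\int_Q(R-\kappa_1)\vp+\int_VY_0\,\vp(0)-\int_VY_T\,\vp(T)-\int_0^T\!\!\int_{\partial V}G\vp .
\]
\item[{\bf (C3)}] $Y_T\le\kappa_2$, with equality on $\Omega^*(T)$. Moreover $G\ge0$, with equality where $\sigma\le0$.
\item[{\bf (C4)}] For some constant $C$, at a.e.~point where $\sigma>0$ is sufficiently small,
\[
\lambda\,L(\sigma_t,\nabla\sigma)+Y\sigma_t+q\cdot\nabla\sigma~\le~C\sigma .
\]
\end{itemize}
Thus $R=Y_t+\dv q+\kappa_1$, while $G$ is the outward flux of $q$ through the coast. By {\bf (C1)}, for every $\nu\in\R^3$ we have
\begin{equation}\label{Delta}
\begin{aligned}
\Delta(t,x,\nu)&~\doteq~\lambda L(\nu)+Y\nu_0+q\cdot\nu_x\\
&~=~\Big[\lambda\big(|\nu_x|-\nu_0\big)^+-Y\big(|\nu_x|-\nu_0\big)\Big]+\Big[Y|\nu_x|+q\cdot\nu_x\Big],
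\end{aligned}
\end{equation}
and both brackets are nonnegative.

\begin{theorem}\label{t:ver}
Let $(Y,q)$ be an adjoint field for $\Omega^*$, continuous on an open set $U\subseteq Q$. Then every admissible motion with $\Omega(0)=\Omega^*(0)$ satisfies
\begin{equation}\label{ver}
J(\Omega)-J(\Omega^*)~\ge~\int_QR\,({\bf 1}_\Omega-{\bf 1}_{\Omega^*})+\int_{U\cap\partial^*\Omega}\Delta(t,x,\nu)\,d\cH^2 .
\end{equation}
In particular, if $R\le0$ on $\Omega^*$ and $R\ge0$ elsewhere, then $\Omega^*$ is optimal.
\end{theorem}

\proofstart
{\bf 1.} Set $u={\bf 1}_\Omega$ and $u^*={\bf 1}_{\Omega^*}$. We use three standard facts on BV functions on a bounded Lipschitz domain \cite[Chapters 2 and 3]{AFP}. There are $u_n\in C^1(\overline Q)$ with $u_n\to u$ in $L^1$ and $|Du_n|(Q)\to|Du|(Q)$. Their traces converge in $L^1(\partial Q)$. Finally, by Reshetnyak's theorem, $\int_Q\Phi(t,x,Du_n)\to\int_{Q\cap\partial^*\Omega}\Phi(t,x,\nu)\,d\cH^2$ whenever $\Phi$ is continuous, positively $1$-homogeneous in $\nu$, and bounded for $|\nu|=1$.

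For $\psi\in C_c(U)$ with $0\le\psi\le1$, condition {\bf (C2)} gives
\[
\int_Q\lambda L(Du_n)-\Lambda(u_n)~=~\int_Q\Delta(t,x,Du_n)~\ge~\int_Q\psi\,\Delta(t,x,Du_n).
\]
Let $n\to\infty$, and then $\psi\uparrow{\bf 1}_U$. Since $\Omega$ is admissible,
\begin{equation}\label{v1}
M\int_0^T\lambda\,dt~\ge~\int\lambda\,d\mu_\Omega~\ge~\Lambda(u)+\int_{U\cap\partial^*\Omega}\Delta\,d\cH^2 .
\end{equation}

\step2 By mollification, {\bf (C2)} holds for Lipschitz functions. Apply it to $\vp_n=\min\{1,n\sigma^+\}$. For $n$ large, {\bf (C4)} yields
\[
\int_Q\lambda L(D\vp_n)~\le~\Lambda(\vp_n)+C\,\big|\{0<\sigma<1/n\}\big| .
\]
The functional $\vp\mapsto\int\lambda L(D\vp)$ is lower semicontinuous in $L^1$. Indeed, it is the supremum of $\int\vp\,(b_t+\dv{\bf b})$ over all $(b,{\bf b})\in C^1_c(Q)$ with $|{\bf b}|\le b\le\lambda$. Therefore
\begin{equation}\label{v2}
M\int_0^T\lambda\,dt~=~\int\lambda\,d\mu_{\Omega^*}~\le~\Lambda(u^*).
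\end{equation}

\step3 The initial terms in $\Lambda(u)$ and $\Lambda(u^*)$ agree. Using {\bf (C3)} we find
\[
\Lambda(u)-\Lambda(u^*)+J(\Omega)-J(\Omega^*)=\int_QR\,(u-u^*)+\int_V(\kappa_2-Y_T)\,u(T)+\int_0^T\!\!\int_{\partial V}G\,(1-u).
\]
The last two terms are nonnegative. Together with \eqref{v1}--\eqref{v2}, this proves \eqref{ver}.
\proofend

\section{A motion with infinitely many controlled arcs}\label{s:4}

We write $\be(\phi)=(\cos\phi,\sin\phi)$ and $\be^\perp(\phi)=(-\sin\phi,\cos\phi)$. Set
\[
\bar r=1+(1+M)T,\qquad K=8\bar r,\qquad a=12K,\qquad V_0=\,]-a-K,\,a+K[^2 .
\]
In this section and the next, $\delta>0$ is small. The constants $C$ depend on $M,T,\kappa_1,\kappa_2,t_0$, but not on $\delta$ or on the index $j\ge1$.

The set $\Omega^*(t)$ will be the square $]-a-t,\,a+t[^2$, with corners rounded by arcs of radius $r(t)$ and with a sequence of bumps on its right side. The tip of the $j$-th bump is a controlled arc with the same radius $r(t)$ and with opening angle $2\theta_j(t)$.

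\step1 {\it The radius and the angles.} Let $\ve_j=\delta\exp(-2^j)$ and $p(t)=(t-t_0)(T-t)$, and define
\[
\rho_j(t)=\begin{cases}t-t_0&\text{if }0\le t\le t_0,\\ \ve_j^2\,p^2(t)&\text{if }t_0\le t\le T.\end{cases}
\]
For small $\delta$ we have $\rho_j\le1/2$. Consider the system
\begin{equation}\label{ode}
\begin{aligned}
2r(\dot r-1)\Big(4-\pi+\sum_j(\tan\theta_j-\theta_j)\Big)&=M,&\qquad r(0)&=1,\\
(r-\rho_j)\,\dot\theta_j&=-(\dot r-1)\tan\theta_j,&\theta_j(0)&=\delta\,2^{-j}.
\end{aligned}
\end{equation}
This is an ODE in $\R\times\ell^1$, with right hand side smooth in $(r,\theta)$ when $r>3/4$ and $\theta$ is small. Along the solution $r$ increases, each $\theta_j$ decreases and stays positive, and the large bracket remains in $[1/2,1]$. Hence the solution exists on $[0,T]$. It is $C^1$, and smooth on each of the intervals $[0,t_0]$ and $[t_0,T]$. From \eqref{ode} we obtain
\begin{equation}\label{est}
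\begin{gathered}
1+t\le r\le\bar r,\qquad C^{-1}\le\dot r-1\le M,\\
C^{-1}\delta2^{-j}\le-\dot\theta_j\le C\delta2^{-j},\qquad|\ddot\theta_j|\le C\delta2^{-j}.
\end{gathered}
\end{equation}
Define $\lambda\ge\kappa_2$ by
\begin{equation}\label{lam}
\dot\lambda=-\frac\lambda r-\kappa_1,\qquad\lambda(T)=\kappa_2 .
\end{equation}
In the next three steps we describe the upper half of the $j$-th bump, and omit the index $j$. The lower half is its mirror image across the line $x_2=a/2+2^{-j}$.

\step2 {\it The controlled arc.} Let the center $O(t)$ move along this line, with
\[
\dot O=-\frac{\dot r-1}{\cos\theta}\,\be(0).
\]
Its initial position is chosen in step 4. The arc $\{O+r\,\be(\phi);\ |\phi|\le\theta\}$ has outward speed
\[
v=1-(\dot r-1)\Big(\frac{\cos\phi}{\cos\theta}-1\Big)\le1 ,
\]
and requires the effort
\begin{equation}\label{arceff}
2r(\dot r-1)(\tan\theta-\theta).
\end{equation}
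By \eqref{ode}, its endpoint $P=O+r\,\be(\theta)$ satisfies
\begin{equation}\label{Pdot}
\dot P=\be(\theta)+\big[(\dot r-1)\tan\theta+r\dot\theta\big]\be^\perp(\theta)=\be(\theta)+\rho\,\dot\theta\,\be^\perp(\theta).
\end{equation}

\step3 {\it Outgoing rays.} For $s\in[t_0,T]$ let $\ell(s)\ge0$ solve \eqref{law} with $\rho=\rho(s)$, that is,
\begin{equation}\label{ell}
\ell=\ve\,p\Big(\sqrt{\ve^2p^2+2\lambda/\kappa_1}-\ve\,p\Big).
\end{equation}
Then $\|\ell\|_{C^2([t_0,T])}\le C\ve$ and $\ell(t_0)=\ell(T)=0$. Put $\ell=0$ on $[0,t_0]$. The map $s\mapsto s^*=s+\ell(s)$ is an increasing bijection of $[0,T]$. We denote its inverse by $t\mapsto t_*$.

For $s>t_0$ a ray leaves the endpoint $P(s)$ and is followed until time $s^*$:
\[
F(s,t)=P(s)+(t-s)\,\be(\theta(s)),\qquad s\le t\le s^* .
\]
By \eqref{Pdot},
\begin{equation}\label{Fs}
\partial_sF=\big(\rho(s)+t-s\big)\,\dot\theta(s)\,\be^\perp(\theta(s)).
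\end{equation}
These rays thus form a convex arc, which moves with unit normal speed and has radius of curvature $\rho(s)+t-s$.

\step4 {\it Incoming rays.} The outgoing rays end at the points $Z(s)=P(s)+\ell(s)\be(\theta(s))$. We now build a second family which reaches the same points at the same times, from the other side. On $[t_0,T]$ define
\[
\gamma=\arctan\frac{(\rho+\ell)\,|\dot\theta|}{1+\dot\ell},\qquad\psi=\theta-2\gamma,
\]
and set $\psi=\theta$ on $[0,t_0]$. Since $\gamma(t_0)=\gamma(T)=0$, the function $\psi$ is continuous and $\psi(T)=\theta(T)$. By \eqref{est} we have $|\dot\gamma|\le C\ve|\dot\theta|$, hence $\dot\psi<0$. For $s>t_0$ the vector $\dot Z$ bisects the directions $\theta$ and $\psi$:
\[
\frac{\dot Z}{1+\dot\ell}=\be(\theta)-\tan\gamma\;\be^\perp(\theta)=\be(\psi)+\tan\gamma\;\be^\perp(\psi).
\]
The incoming rays are
\[
W(s,t)=Z(s)-(s^*-t)\,\be(\psi(s)),\qquad 0\le s\le T,\quad0\le t\le s^* .
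\]
They satisfy
\begin{equation}\label{Ws}
\partial_sW=\begin{cases}(t_0-t)\,|\dot\psi|\,\be^\perp(\psi)&\text{if }s<t_0,\\[1mm]
\big[(1+\dot\ell)\tan\gamma+(s^*-t)|\dot\psi|\big]\be^\perp(\psi)&\text{if }s>t_0.\end{cases}
\end{equation}
Hence they form a concave arc moving with unit normal speed. Those with $s<t_0$ are absorbed by the controlled arc. Those with $s>t_0$ meet the outgoing rays at an inward corner.

The flank is completed by the concave circular arc
\begin{equation}\label{close}
P(T)+\be(\theta(T))-(T+1-t)\,\be(\phi),\qquad0\le\phi\le\theta(T),
\end{equation}
which also moves with unit speed. Its endpoint $\phi=\theta(T)$ is $W(T,t)$. We choose $O(0)$ so that the endpoint $\phi=0$ lies on the line $x_1=a+t$.

\step5 {\it The sets $\Omega^*(t)$.} At time $t$, starting from the axis of the bump, follow in order:
\begin{itemize}
\item the controlled arc, up to $P(t)$;
\item if $t>t_0$, the arc $F(s,t)$, with $s$ decreasing from $t$ to $t_*$;
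\item the arc $W(s,t)$, with $s$ increasing from $t_*$ to $T$;
\item the arc \eqref{close}, with $\phi$ decreasing to $0$.
\end{itemize}
Consecutive pieces have a common endpoint. By \eqref{Fs} and \eqref{Ws}, the unit tangent always has the form $\be^\perp(\phi)$ with $0\le\phi\le\delta2^{-j}$. The bump is therefore a Lipschitz graph over the $x_2$-axis, lying to the right of the line $x_1=a+t$. Its half-width is $(r(T)+1)\sin\theta_j(T)$ at all times. For small $\delta$ this is less than $2^{-j}/4$, so the bumps are disjoint, and their heights are less than $1$.

We attach all the bumps to the rounded square and call the result $\Omega^*(t)$. The outward speed equals $1$ except on the controlled arcs. Each rounded corner requires the effort \eqref{arceff} with $\theta=\pi/4$. By the first equation in \eqref{ode}, the total effort is exactly $M$.

\section{Proof of Theorem~\ref{t:1}}\label{s:5}

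\step1 {\it The initial set.} Let $\Omega_0=\Omega^*(0)$. At $t=0$ there are no outgoing rays and no corners, and the slopes of the bumps tend to zero. So $\partial\Omega_0$ is $C^1$. Its curvature is $1$ on the controlled arcs and nonpositive elsewhere.

Along the right side, the sine of the normal angle is a function of $x_2$ whose derivative is the curvature, hence is at most $1$. By integration, each inner tangent unit disc lies to the left of this graph. It follows that $\Omega_0$ is a union of unit discs. If $t_0>0$, then \eqref{Ws} shows that the curvature is at least $-1/t_0$. This proves (i).

\step2 {\it The curvature at later times.} Fix $t\in\,]t_0,T[$ and let $\Gamma_j=\{F_j(s,t);\ t_*<s<t\}$. As $j\to\infty$ we have $t_*\to t$. Hence by \eqref{ell} there is $c>0$, depending on $t$, such that $t-t_*=\ell_j(t_*)\ge c\ve_j$ for large $j$. Using \eqref{Fs} and \eqref{est},
\[
\int_{\Gamma_j}\omega^2\,d\cH^1=\int_{t_*}^t\frac{|\dot\theta_j(s)|\,ds}{\rho_j(s)+t-s}
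~\ge~\frac{\delta2^{-j}}C\,\ln\Big(1+\frac c{C\ve_j}\Big).
\]
Since $\ln(1/\ve_j)\ge2^j$, the right hand side is bounded away from zero. This gives \eqref{L2}. The lengths of the arcs $\Gamma_j$ are summable, so their curvatures are unbounded. By Lemma~\ref{l:ball}, $\Omega^*$ has property (iii). It remains to prove that $\Omega^*$ is the unique optimal motion.

\step3 {\it The adjoint variable on the front.} On the controlled arcs set $y=\lambda(t)$. Every other point of the front lies on a ray; on the straight sides these rays are parallel to an axis. Along each ray let $y$ solve \eqref{adj}, with terminal value
\[
\begin{cases}\lambda(s)&\text{if the ray is absorbed by a controlled arc at time }s,\\
0&\text{if it ends at an inward corner},\\
\kappa_2&\text{if it survives until time }T.\end{cases}
\]
We ignore the countably many rays that separate these cases.

On an outgoing ray, \eqref{adj} reads $\frac d{dt}[(\rho+t-s)y]=-\kappa_1(\rho+t-s)$. By \eqref{law}, the initial value of $y$ is therefore $\lambda(s)$. Moreover, by \eqref{lam},
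\[
\frac d{dt}(\lambda-y)=-\omega\,(\lambda-y)+\Big(\omega-\frac1r\Big)\lambda .
\]
On outgoing rays $\omega>1/r$, because $\rho+t-s<1+t\le r$, and we integrate forward in time. On all other rays $\omega\le0$, and we integrate backward. In both cases
\begin{equation}\label{ybound}
0<y<\lambda\qquad\text{in the interior of each ray.}
\end{equation}

\step4 {\it Extension to a shell.} The front stays in the shell $S=\{a-K<|x|_\infty<a+K\}$. Introduce the coordinates $\xi=x_2-x_1$, $w=(x_1+x_2)/2$, and let
\[
S_1=\{x\in S;\ w>0,\ |\xi|<a+2K\}.
\]
In $S_1$ the outer unit normal $\bz$ to $\Omega^*(t)$ has angle in $[-\delta,\pi/2]$. So $\Omega^*$ is given there by $w<X(t,\xi)$, with $X$ Lipschitz. Extend $y$ and $\bz$ to $S_1$ as functions independent of $w$, and put $\sigma=X-w$.

Do the same in the three copies of $S_1$ obtained by quarter turns. The four sets cover $S$. Their overlaps lie within distance $3K$ of the coordinate axes, and project to points of the front within distance $5K$ of the axes. There the front is straight and $y=\kappa_2+\kappa_1(T-t)$. Hence the definitions of $y,\bz,\sigma$ agree on the overlaps. We claim that
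\begin{equation}\label{cons}
y_t+\dv(y\bz)=-\kappa_1
\end{equation}
in the sense of distributions on $]0,T[\,\times S$, with terminal value $y(T,\cdot)=\kappa_2$.

To see this, divide the $(t,\xi)$-plane into open \emph{cells}, each swept by one controlled arc or by one family of rays with the same type of terminal value. At a point of the front, $\dv\bz=\omega$, since $\bz$ is a unit field extending the normal. Thus \eqref{cons} reduces there to \eqref{adj} in a free cell, and to \eqref{lam} in a controlled cell. Since nothing depends on $w$, the equation holds over the whole cell.

Apart from isolated points, which do not matter because the fields are bounded, the boundary of a cell consists of curves of three kinds.
\begin{itemize}
\item Along a ray, the vector $(1,\bz)$ is tangent to the interface.
\item Across the path of an endpoint of a controlled arc, both $y$ and $\bz$ are continuous.
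\item Along the path of an inward corner, $y$ vanishes on both sides.
\end{itemize}
In each case the boundary terms in the divergence theorem vanish or cancel. Each bump consists of finitely many cells and is bounded by two rays, so we can sum over all bumps. As $t\to T$, the cells of the rays that end at corners shrink to points. This proves the claim.

\step5 {\it The adjoint field.} Let $d(x)$ be the distance from $x$ to the square $\{|x|_\infty\le a-3\bar r-2\}$. Set
\[
f(t,x)=d(x)-t-3\bar r,\qquad{\bf b}=\min\Big\{1,\frac d{3\bar r}\Big\}\,\nabla d .
\]
The field ${\bf b}$ is Lipschitz, with $|{\bf b}|\le1$ and $\dv{\bf b}\le2/(3\bar r)<1/r$. The set $\{f(t,\cdot)<2\}$ is the square $]-a-t,a+t[^2$ rounded with a radius larger than $r(t)$. Moreover $|x|_\infty\le a+t+1$ on $\Omega^*(t)$. Consequently
\[
\{f<2\}\subset\Omega^*\subset\{f<6\bar r\},\qquad\qquad\{0\le f\le7\bar r\}\subset\,]0,T[\,\times S .
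\]
Let $\eta$ be the continuous piecewise affine function which equals $1$ on $[1,6\bar r]$, vanishes outside $[0,7\bar r]$, and is affine on the two remaining intervals. Let $\eta_0=1-\eta$ on $]-\infty,1]$, and $\eta_0=0$ elsewhere. On $]0,T[\,\times V_0$ define
\[
(Y,q)=\eta(f)\,(y,\,y\bz)+\eta_0(f)\,(\lambda,\,\lambda{\bf b}).
\]
Condition {\bf (C1)} is clear. Where $\eta_0'(f)\ne0$ we have ${\bf b}\cdot\nabla d=1$. Hence by \eqref{cons} and \eqref{lam} condition {\bf (C2)} holds, with $G=0$, $Y_T=(\eta+\eta_0)\kappa_2$, and
\[
R=\eta'\,y\,(\bz\cdot\nabla d-1)+\eta_0\,\lambda\Big(\dv{\bf b}-\frac1r\Big)+(1-\eta-\eta_0)\,\kappa_1 .
\]
This gives {\bf (C3)}, and shows that
\begin{equation}\label{Rsign}
R<0\ \text{ if }f<1,\qquad R=0\ \text{ if }1<f<6\bar r,\qquad R>0\ \text{ if }f>6\bar r .
\end{equation}

Truncate $\sigma$ at the levels $\pm1/2$ and extend it by constants outside $S$. Where $0<\sigma<1/2$ we have $(Y,q)=(y,y\bz)$, $\nabla\sigma=-|\nabla\sigma|\bz$, and $\sigma_t=v|\nabla\sigma|$ with $v\le1$. The left hand side of {\bf (C4)} then equals $(\lambda-y)(1-v)|\nabla\sigma|=0$.

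By Theorem~\ref{t:ver}, $\Omega^*$ is optimal in $V_0$. If $V\supseteq V_0$, intersecting an admissible motion with $V_0$ gives an admissible motion in $V_0$. The cost strictly decreases unless the part removed is null. So $\Omega^*$ is optimal in $V$, and it suffices to prove uniqueness in $V_0$.

\step6 {\it Uniqueness.} Let $\Omega$ be optimal in $V_0$, and set $u={\bf 1}_\Omega$. By \eqref{ver} and \eqref{Rsign}, $\Omega$ coincides with $\Omega^*$ outside $\{1\le f\le6\bar r\}$. Thus $(Y,q)=(y,y\bz)$ on $\partial^*\Omega\cap Q$.

The field $(Y,q)$ is continuous over each cell. It is also continuous over the paths of the endpoints of the controlled arcs, for $t\ne t_0$. On these sets $y>0$, and \eqref{ver} forces $\Delta=0$ a.e.\ on $\partial^*\Omega$. By \eqref{Delta} and \eqref{ybound} this means
\begin{equation}\label{eqcase}
\nu_x=-|\nu_x|\,\bz,\qquad\nu_0\le|\nu_x|,\qquad\text{and}\quad\nu_0=|\nu_x|\ \text{ over free cells}.
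\end{equation}

We argue in $S_1$, the other three parts being similar. By \eqref{eqcase}, $u$ is nonincreasing in $w$. Hence $\Omega=\{w<X+m\}$ for some function $m(t,\xi)$. Moreover $D_\xi u=-X_\xi D_wu$, and over free cells $D_tu=-X_tD_wu$. Integrating in $w$, we obtain $D_\xi m=0$ in each cell and across the endpoints of controlled arcs, and $D_tm=0$ in each free cell.

So $m$ is constant on each free cell. On those which reach $t=0$ the constant is zero, by the initial condition. Hence $m=0$ on the four rounded corners, and on the tips of the bumps for $t<t_0$. For $t>t_0$, on the $j$-th tip and its two families of outgoing rays, $m$ equals a single constant $m_j$.

If $t_0=0$, the initial condition gives $m_j=0$. If $t_0>0$ and $m_j\ne0$, then over the tip $\partial^*\Omega$ contains a piece of the plane $t=t_0$ with positive area, on which $\nu=(\pm1,0,0)$. The sign $+$ contradicts \eqref{eqcase}. The sign $-$ concentrates a positive effort at one instant, which is not admissible. Hence $m\equiv0$ and $\Omega=\Omega^*$.
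\proofend

\section{A motion along a smooth coast}\label{s:6}

In the second example the rays are destroyed by the coast. The island is a channel whose lower shore contains shallow bays, each of them containing two smaller bays. The controlled arcs are now straight, and we take
\[
\lambda(t)=\kappa_2+\kappa_1(T-t).
\]
Fix $\delta>0$ with $7\delta<\min\{\ve,T,1\}$. In this section and the next $\beta>0$ is small. The constants $C$ may depend on $\delta$, but not on $\beta$.

\step1 {\it A Cantor set of times.} The only interval of generation $0$ is $[0,T-3\delta]$. An interval $I=[t^-,t^+]$ of generation $n$ has a left and a right \emph{margin}, namely $[t^-,t^-+\delta4^{-n}]$ and $[t^+-\delta4^{-n},t^+]$. The closed interval between the margins is cut into two halves $I'$ and $I''$, in this order, which belong to generation $n+1$.

Let $\cK$ be the set of times which lie in an interval of every generation. The margins have total length $4\delta$, so $\cK$ is a compact subset of $]0,T[$ with $|\cK|=T-7\delta$.

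Put $\beta_n=\beta\,2^{-n^2}$, $\phi_n=\sum_{k\ge n}\beta_k$, and $\be_n=\be(\phi_n)$. Fix a smooth function $\chi$, with $\chi=0$ on $]-\infty,0]$, $\chi=1$ on $[1,+\infty[$, and $\chi'>0$ in between. Summing over all intervals $I$, with $n$ the generation of $I$, define
\[
\phi(t)=\phi_0-\sum_I\beta_n\,\chi\Big(\frac{t-t^-}{\delta4^{-n}}\Big)\,\chi\Big(\frac{t^+-t}{\delta4^{-n}}\Big)~\ge~0 .
\]
The series converges in every $C^k$ norm. On the left margin of $I$ the angle $\phi$ decreases from $\phi_n$ to $\phi_{n+1}$. On the right margin it returns symmetrically to $\phi_n$.

\step2 {\it The coast.} For $s$ in the left margin of $I$, define
\[
s^*=t^-+t^+-s,\qquad\ell(s)=s^*-s,\qquad\rho(s)=\frac{\kappa_1\ell^2(s)}{2\lambda(s^*)} .
\]
Then \eqref{law} holds. Let $h(s)$ be the integral of $\rho\,|\dot\phi|$ over the part of $[s,t^+]$ covered by left margins of any generation. Write $h_I=h(t^-)$. Thus
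\[
\dot h=\rho\,\dot\phi,\qquad h(t^-+\delta4^{-n})=h_{I'}+h_{I''},\qquad0<h\le h_I\le C\beta_n .
\]
Define a curve $c:\R\to\R^2$ by $c(0)=0$ and
\begin{equation}\label{cdot}
\dot c(s)=\big(1+h\dot\phi\big)\,\be(\phi),\qquad\quad\dot c(s^*)=\be(\phi)-(\rho+\ell)\,\dot\phi\,\be^\perp(\phi)
\end{equation}
for $s$ in a left margin, all quantities on the right being evaluated at $s$. Outside the margins set $\dot c=\be(\phi)$.

On a margin of generation $n$, the difference $\dot c-\be(\phi)$ vanishes to infinite order at both ends and has $C^k$ norm at most $C_k\beta_n4^{(k+1)n}$. Hence $c\in C^\infty$ and $|\dot c-\be(0)|\le C\beta$. Moreover $\dot c_2\ge0$. So $c$ parameterizes the graph of a smooth function $g$, with $0\le g'\le C\beta$.

\step3 {\it Each released ray ends on the coast at the right time.} On the left margin of $I$ set $P=c+h\,\be^\perp(\phi)$. Then $\dot P=\be(\phi)+\rho\dot\phi\,\be^\perp(\phi)$, as in \eqref{Pdot}. We claim that
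\begin{equation}\label{hit}
c(s^*)=P(s)+\ell(s)\,\be(\phi(s)).
\end{equation}
By \eqref{cdot} and $\dot\ell=-2$, the difference of the two sides has zero derivative. Call it $D_I$. Evaluating it at the two ends of the margin gives
\[
D_I=c(t^+)-c(t^-)-|I|\,\be_n-h_I\,\be_n^\perp,\qquad\quad D_I=D_{I'}+D_{I''}.
\]
Hence $D_I$ is the sum of $D_{\tilde I}$ over the intervals $\tilde I\subset I$ of generation $k$. On these intervals $|\dot c-\be_k|\to0$ uniformly as $k\to\infty$, while $\sum h_{\tilde I}\le C2^k\beta_k\to0$. Therefore $D_I=0$.

\step4 {\it The bays.} We call the segment $[c(t^-),P(t^-)]$ the \emph{inlet} of $I$, and $[P(t^-),c(t^+)]$ its \emph{roof}. They are perpendicular, with lengths $h_I$ and $|I|$. With $I$ we associate three \emph{tiles}. On each tile we define an arrival time $\tau$ and a unit field $\bz$. Here $s$ ranges over the interior of the left margin of $I$.
\begin{itemize}
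\item The \emph{pivot} consists of the points $c(s)+\xi\,\be^\perp(\phi(s))$ with $0<\xi<h(s)$. Here $\tau=s$ and $\bz=\be(\phi(s))$.
\item The \emph{fan} consists of the points $P(s)+\alpha\,\be(\phi(s))$ with $0<\alpha<\ell(s)$. Here $\tau=s+\alpha$ and $\bz=\be(\phi(s))$.
\item The \emph{corridor} is the rectangle of height $h_{I''}$ standing on the roof of $I'$. Here $\bz=\nabla\tau=\be_{n+1}$, with $\tau=t^-+\delta4^{-n}$ on the left side.
\end{itemize}
In words, the lowest part of the front is turned by the control so as to stay perpendicular to the coast. While turning, it sheds a fan from its upper end. What remains feeds the two smaller bays.

The first two parameterizations have positive Jacobians, equal respectively to
\begin{equation}\label{jac}
v=1-(h-\xi)|\dot\phi|\in[1/2,1]\qquad\text{and}\qquad(\rho+\alpha)|\dot\phi| .
\end{equation}
By \eqref{hit}, the edges match as follows.
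\begin{itemize}
\item The pivot and the fan share the curve $P$.
\item The first segment of the pivot is the inlet of $I$. Its last segment is the inlet of $I'$, followed by the left side of the corridor.
\item The right side of the corridor is the inlet of $I''$.
\item The first ray of the fan is the roof of $I$. Its last ray is the top of the corridor, followed by the roof of $I''$.
\end{itemize}

Let $N_I$ be the winding number of the closed curve formed by $c(I)$, the roof and the inlet. Since $c(I)$ is a graph over the roof, $|N_I|\le1$. By the matching of the edges, $N_I-N_{I'}-N_{I''}$ counts the preimages of a.e.~point in the three tiles. The sum of $\|N_{\tilde I}\|_{L^1}$ over generation $k$ tends to zero, by the estimates in step 3. Thus $N_I$ counts the preimages in the tiles of $I$ and of all its descendants.

It follows that $N_I\in\{0,1\}$ a.e., that $c(I)$ lies below the roof, and that these tiles fill the region in between without overlapping, up to a null set.

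\step5 {\it The island and the motion.} Modify $g$ for $x_1<-1$ so that it is constant for $x_1\le-2$, keeping it smooth with $0\le g'\le C\beta$. Put $a=9+2MT$. Let $V$ be the channel
\[
g(x_1)<x_2<1,\qquad-a-T-3\le x_1\le T-2\delta,
\]
closed at both ends by convex caps so that $\partial V$ is $C^\infty$. We take the right cap inside $\{x_1\le T-\delta\}$. For $x_1>-3$, the outer normal $n$ to $V$ satisfies $n_1\ge0$.

Outside the tiles set $\tau=x\cdot\be_0$ and $\bz=\be_0$. The values of $\tau$ agree on common edges, and $\tau(c(t))=t$ along the coast of the bays. Thus $\tau$ is Lipschitz, and $\nabla\tau=\bz/v$. Here $v$ is given by \eqref{jac} on the pivots, and $v=1$ elsewhere. In particular
\begin{equation}\label{taux}
|\tau-x_1|\le C\beta .
\end{equation}
The front $\{\tau=t\}$ requires the effort $m(t)=h^2|\dot\phi|/2$ when $t$ is in a left margin, and $m(t)=0$ at a.e.~other time. For small $\beta$ we have $m\le M$. We spend the remaining effort on a second, straight front. Let $H\in[1,2]$ be the width of the channel for $x_1\le-2$, and define
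\[
\Omega^*(t)=\{x\in V;\ x_1>X(t),\ \tau(x)<t\},\qquad X(t)=-a-t+\int_0^t\frac{M-m(s)}H\,ds .
\]
The total effort is $M$, and the relative boundary of $\Omega_0=\Omega^*(0)$ consists of two segments.

\step6 {\it Sharp bends.} A time $t\in\cK$ lies between the margins of an interval $I$ of each generation $n$. The front then crosses the fan of $I$ along the convex arc
\begin{equation}\label{fanarc}
s\mapsto P(s)+(t-s)\,\be(\phi(s)),
\end{equation}
whose radius of curvature is $\rho(s)+t-s\le C2^{-n}$.

We check that the inner normal segment of length $1/2$ at a point of \eqref{fanarc} lies in $V$. Until it reaches $P(s)$ it stays in the fan. Put ${\bf n}=\be^\perp(\phi(s))$. Since $(P(s)-c(s))\cdot{\bf n}=h(s)>0$, it is enough to show that
\begin{equation}\label{below}
c(s')\cdot{\bf n}\le c(s)\cdot{\bf n}\qquad\text{for all }s'\le s .
\end{equation}
The half line $]-\infty,s]$ is a finite union of consecutive intervals of two types.

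The first type consists of $]-\infty,0]$, the left margins of the ancestors of $I$, and $[t^-,s]$. There $\dot c$ has direction $\phi\ge\phi(s)$, so $c\cdot{\bf n}$ is nondecreasing.

The second type consists of whole intervals $\tilde I$ of generation $k\le n$. There $c(\tilde I)$ lies below a roof which has direction $\phi_k\ge\phi(s)$ and ends at the last point of $c(\tilde I)$.

In both cases $c\cdot{\bf n}$ is largest at the right end of the interval. This proves \eqref{below}.

\section{Proof of Theorem~\ref{t:2}}\label{s:7}

By Lemma~\ref{l:ball} and step 6 above, it suffices to prove that $\Omega^*$ is optimal, and that every optimal motion coincides with it in a neighborhood of the front $\{\tau=t\}$.

\step1 {\it A first field near the front.} Write $\sigma=t-\tau(x)$ and $V^+=V\cap\{x_1>-1/2\}$. The line containing the roof of generation $0$ divides $V^+$ into an upper part $V^{\rm up}$ and a lower part $V^{\rm low}$. The lower part consists of the tiles, together with a strip behind the first inlet, which we regard as one more corridor.

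For $x\in V^{\rm up}$, let $l(x)$ be the distance from $x$ to $\partial V$ in the direction $\be_0$. By \eqref{taux}, $l\le T-\tau$. With a constant $B$ to be chosen, define
\[
y(t,x)=\begin{cases}\lambda(t)&\text{on pivots and corridors},\\[2mm]
\displaystyle\Big(1-\frac{\kappa_1\sigma}{\lambda(s)}\Big)\,\frac{\kappa_1}{\rho+\alpha}\int_\alpha^\ell(\rho+\alpha')\,d\alpha'&\text{on fans},\\[4mm]
(1+B\sigma)\,\kappa_1\,l(x)&\text{on }V^{\rm up}.\end{cases}
\]
We have $\dv\bz=1/(\rho+\alpha)$ on fans, and $\dv\bz=0$ elsewhere. Outside the pivots, $\sigma$ is constant in the direction $(1,\bz)$. Hence
\begin{equation}\label{R1}
y_t+\dv(y\bz)+\kappa_1=\begin{cases}0&\text{on pivots and corridors},\\
\kappa_1^2\,\sigma/\lambda(s)&\text{on fans},\\
-\kappa_1B\sigma&\text{on }V^{\rm up}.\end{cases}
\end{equation}

This holds in the sense of distributions, with no flux through $\partial V$. Indeed, $y$ and $\bz$ are continuous across inlets and across the ends of corridors. By \eqref{law} the same is true across the curves $P$. Every other edge is either parallel to $\bz$, or is a part of the coast where $y=0$. We may therefore sum the divergence theorem over the tiles of generation less than $k$. The flux left over, through the inlets of generation $k$, is at most $C2^k\beta_k$ and tends to zero.

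We fix the constants
\[
C_1=4\lambda(0)+1,\qquad A=2\Big(\frac{\kappa_1^2}{\kappa_2}+C_1+1\Big),\qquad B=\frac{C_1+2A+1}{\kappa_1}.
\]
There is $0<\sigma_0<\delta$, independent of $\beta$, such that for $|\sigma|\le\sigma_0$ and $t\in[0,T]$ the factors $\vartheta=1-\kappa_1\sigma/\lambda(s)$ and $1+B\sigma$ are at least $1/2$, and
\begin{equation}\label{small}
0\le y\le\lambda(t),\qquad\quad|\sigma\dv(y\bz)|\le1 .
\end{equation}
The second bound follows from \eqref{R1}, because $y_t$ is bounded. On $V^{\rm up}$ the first follows from $\kappa_1l\le\lambda(\tau)-\kappa_2$. On a fan we have $\lambda(t)=\vartheta\lambda(s)-\kappa_1\alpha$, so \eqref{law} gives
\[
(\rho+\alpha)\,y\le\vartheta\rho\,\big(\lambda(s)-\kappa_1\alpha\big)=\rho\,\lambda(t)+(1-\vartheta)\kappa_1\rho\,\alpha\le(\rho+\alpha)\,\lambda(t)
\]
as soon as $|1-\vartheta|\,\kappa_1\rho\le\kappa_2$.

\step2 {\it Correcting the sign.} On the fans the residual \eqref{R1} has the wrong sign for Theorem~\ref{t:ver}. We correct it by a flux along the front. Let $d_0(x)$ be the distance from $x$ to the union of the upper shore and the right cap, and set
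\[
\zeta(x)=\min\big\{x_2-g(x_1),\ \sqrt\beta\,d_0(x)\big\}.
\]
This function vanishes on the coast of $V^+$, and $|\nabla\zeta|\le2$. For small $\beta$ we have $\zeta=x_2-g(x_1)\le C\beta$ on $V^{\rm low}$. Moreover
\begin{equation}\label{zeta}
\zeta\le C\sqrt\beta\,y\qquad\text{for }|\sigma|\le\sigma_0 .
\end{equation}
On pivots and corridors this holds because $y\ge\kappa_2$. On a fan, $y\ge\kappa_1(\ell-\alpha)/2$, while $x_2-g(x_1)\le C\beta(\ell-\alpha)$ by \eqref{hit}. On $V^{\rm up}$ it holds because $l\ge d_0$.

Now define
\[
\tilde q=(1-\sigma^2)\,y\bz-A\,\sigma\,\zeta\,(\nabla\tau)^\perp .
\]
The two terms are orthogonal. For small $\beta$, \eqref{zeta} gives $A\zeta|\nabla\tau|\le y$, and hence
\[
|\tilde q|^2\le y^2\big[(1-\sigma^2)^2+\sigma^2\big]\le y^2 .
\]
The flux of $\tilde q$ through the coast is zero. Using \eqref{small} and $|\nabla\tau|\le2$, we have
\[
|\dv(\sigma^2y\bz)|\le C_1|\sigma|,\qquad\quad\dv\big(\sigma\zeta(\nabla\tau)^\perp\big)=\sigma\,\nabla\zeta\cdot(\nabla\tau)^\perp .
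\]
Here $\nabla\zeta\cdot(\nabla\tau)^\perp$ is at least $1/2$ on $V^{\rm low}$, and at least $-2$ on $V^{\rm up}$. By \eqref{R1} and the choice of $A$ and $B$, the new residual $\tilde R=y_t+\dv\tilde q+\kappa_1$ satisfies
\begin{equation}\label{Rt}
\tilde R/\sigma\le-1\qquad\text{a.e.\ where }0<|\sigma|\le\sigma_0 .
\end{equation}

\step3 {\it The adjoint field.} By \eqref{taux} we may assume that $|\tau-x_1|<\sigma_0/6$. Consider the rectangle
\[
D=V\cap\{-8-MT<x_1<-3\},
\]
which is contained in $\Omega^*(t)$ at all times. We define $(Y,q)$ separately to the right of $D$, to its left, and inside it.

To the right of $D$, let $\eta$ be an even Lipschitz function, equal to $1$ on $[0,\sigma_0/3]$, nonincreasing on $[0,+\infty[$, and zero beyond $2\sigma_0/3$. Let $\eta_0=1-\eta$ on $]-\infty,0]$, and $\eta_0=0$ elsewhere. Evaluating both at $x_1-t$, set
\[
(Y,q)=\eta\,(y,\tilde q)+\eta_0\,\big(\lambda,\lambda\be(0)\big).
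\]
Then $G=\eta_0\lambda n_1\ge0$, $Y_T=\kappa_2$, and
\[
R=\eta\tilde R+\eta'\,(\tilde q_1-y)+(1-\eta-\eta_0)\,\kappa_1 .
\]
Since $\tilde q_1\le y$, \eqref{Rt} shows that $R\le0$ on $\Omega^*$ and $R\ge0$ elsewhere. Moreover $R\ne0$ a.e.\ in the region $|x_1-t|<\sigma_0/3$.

To the left of $D$, set $(Y,q)=\eta_1(x_1+a+t)\,\big(\lambda,-\lambda\be(0)\big)$. Here $\eta_1$ is Lipschitz, with values in $[0,1]$, equal to $0$ on $]-\infty,-2]$ and to $1$ on $[-1,+\infty[$. Then $G=0$ and $R=(1-\eta_1)\kappa_1\ge0$, with $R=0$ on $\Omega^*$.

In $D$, set $(Y,q)=\big(\lambda,\lambda\,b(x_1)\be(0)\big)$, where $b$ is affine and increases from $-1$ to $1$. Here $G=0$ and $R=\lambda b'$.

The three pieces match continuously, and {\bf (C1)}--{\bf (C3)} hold. For {\bf (C4)} we use the defining function $\min\{\sigma,\,x_1-X(t)\}$ of $\Omega^*$. Near the straight front the left hand side of {\bf (C4)} is zero. Near the other front it equals
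\[
(\lambda-y)\big(|\nabla\tau|-1\big)+\sigma^2y\,|\nabla\tau|=\sigma^2y\,|\nabla\tau| ,
\]
because $y=\lambda$ on the pivots. So $(Y,q)$ is an adjoint field for $\Omega^*$.

\step4 {\it The rectangle $D$.} The residual has the wrong sign only in $D$. Let $\Omega$ be any admissible motion with $\Omega(0)=\Omega_0$, and apply \eqref{ver} with $U=\,]0,T[\,\times D$.

Put $E(t)=D\setminus\Omega(t)$. Let $\mathcal P(t)$ be the perimeter of $E(t)$ in $D$, and let $\mathcal T(t)\le2H$ be the total length of its traces on the two vertical sides of $D$. We keep only the second bracket in \eqref{Delta}, slice in time, and integrate by parts in $x_1$. The contribution of $U$ to the right hand side of \eqref{ver} is then at least
\[
\int_0^T\lambda\Big(-b'\,|E(t)|+\mathcal P(t)-\int_Db\;D_{x_1}{\bf 1}_{E(t)}\Big)dt=\int_0^T\lambda\,\big(\mathcal P(t)-\mathcal T(t)\big)\,dt .
\]

We claim that $\mathcal P\ge\mathcal T$ for a.e.~$t$. This is clear if $\mathcal P\ge2H$. Otherwise, the abscissas of the vertical sections of $D$ which meet both $E(t)$ and $\Omega(t)$ in positive length form a set of measure at most $\mathcal P<4$. By \eqref{lost}, those of the sections contained in $E(t)$ have measure at most $MT$. Since $D$ has length $5+MT$, a set of vertical sections of positive measure is contained in $\Omega(t)$.

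On a.e.~horizontal line, the variation of ${\bf 1}_{E(t)}$ is therefore at least the sum of its two traces at the ends. Integrating in $x_2$ proves the claim.

\step5 {\it Conclusion.} By \eqref{ver} and the last two steps,
\[
J(\Omega)-J(\Omega^*)\ge\int_{Q\setminus U}|R|\,\big|{\bf 1}_\Omega-{\bf 1}_{\Omega^*}\big| .
\]
Hence $\Omega^*$ is optimal. Every optimal motion coincides with it in the open region $|x_1-t|<\sigma_0/3$, which contains the front $\{\tau=t\}$. In that region the slices then agree at every time, in particular for $t\in\cK$. This completes the proof.
\proofend

\section{Concluding remarks}\label{s:8}

In both examples the controlled arcs behave as the necessary conditions of \cite{BMS} predict. At each time they have a common curvature, they join the free arcs tangentially, and they meet the coast at right angles. The unbounded curvature appears on the free arcs which they leave behind. For this reason, information about the controlled part of the front cannot by itself yield an interior ball condition. By \eqref{L2}, a general regularity theory for {\bf (OP)} cannot rely on an $L^2$ bound for the positive part of the curvature either.

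Our examples leave three restricted forms of the conjecture open.
\begin{itemize}
\item The radius could be allowed to depend on the point of the front. Formula \eqref{law} suggests that, on a ray released by the control, it should be bounded below in terms of the square of the lifetime of that ray.
\item The conjecture may hold when the initial set is smooth and $V$ is the plane or a convex island. Theorem~\ref{t:1} uses an initial curvature which is bounded but discontinuous, and Theorem~\ref{t:2} uses a nonconvex coast.
\item It may hold for the problem of clearing a whole island in minimum time. There the cost does not reward a temporary reduction of the area, and it is this reward that produces \eqref{law}.
\end{itemize}

\end{document}
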